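# Bounding the Loss and Oscillation of Precision Gain Along Calibration Paths for Trials with Binary Endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation studies with a binary endpoint can vary the strength of baseline covariates by scaling their outcome-model coefficients by a common multiplier while holding the marginal risks fixed. Hammerschmied, Stock and Schnuerch (2026) showed that prognostic strength increases in both arms along such a path, but that the precision gain attainable by covariate adjustment need not. We determine how far this monotonicity can fail. For any differentiable marginal estimand, any continuous strictly increasing link, and allocation probability $\pi$, raising the multiplier inflates the efficient asymptotic variance by a factor of at most $1+\max(\pi,1-\pi)$, which is $3/2$ under equal allocation. For every $\pi$ the factor is best possible, already for the risk ratio with one binary covariate and suitable marginal risks. We also show that a relative gain above $1/4$ can never be lost completely. For a class of links that includes the logit, probit and complementary log-log, the total variation of the relative gain along any path is at most 10. Conversely, up to vertical shift and scale, every continuous function of bounded variation on a compact subinterval of $(0,1)$ is a uniform limit of logistic precision-gain curves.

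## 1 Introduction

Adjustment for baseline covariates reduces the variance of marginal treatment-effect estimators in randomized trials. Semiparametric theory gives the largest reduction attainable (Tsiatis et al., 2008; Moore and van der Laan, 2009). A simulation study of adjustment methods therefore needs a way to move between scenarios in which little can be gained and scenarios in which much can be gained.

Hammerschmied et al. (2026) proposed a *structure-preserving calibration path* for this purpose. The covariate coefficients of a logistic model are scaled by a common multiplier, and the intercepts are reset so that both marginal risks stay fixed. They proved that prognostic strength in each arm increases with the multiplier. They also gave an example in which the attainable variance reduction, the *precision-gain potential*, is not monotone. This leaves two questions. How much of a gain can be lost by making the covariates stronger in both arms? And how irregular can the gain be along one path?

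Related work does not answer them. Li et al. (2023) define the gain under a sharp null, where the two arms cannot offset each other. Wuethrich and Hothorn (2026) relate it to arm-specific correlations in a normal model, where they can. Mathematically, the closest results concern two conditional probabilities of the same event (Burdzy and Pitman, 2020). Cichomski (2020) and Arieli et al. (2021) used a Hilbert-space argument to bound their mean squared difference by the variance of the event's indicator, and Kravchenko (2024) treated other quadratic functionals. Proposition 2 below adapts that argument. A trial, however, has two outcomes with different risks, and our other results need different methods.

The purpose of this article is to answer both questions. We first find, for each allocation ratio, the exact worst-case increase of the efficient variance along a path. We then show that, under a log-concavity condition on the link, the total variation of the gain is bounded by an absolute constant. A construction shows that, up to shift and scale, bounded variation is the only general restriction on the shape of the gain over a compact interior range of prognostic strengths. Finally, we apply these results to the grid on which a path is displayed. To our knowledge, no bound on the loss or on the oscillation was previously available.

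## 2 Motivating Example

Consider a trial with equal allocation, marginal risks $\mu_0=2/3$ and $\mu_1=1/3$, and the marginal risk ratio as estimand. Let $X\sim\operatorname{Bernoulli}(2/3)$. For a small $\varepsilon>0$ and a multiplier $\lambda\ge0$, let the conditional risks satisfy

$$
\operatorname{logit}p_{1,\lambda}=\alpha_1(\lambda)-\lambda X,\qquad
\operatorname{logit}p_{0,\lambda}=\alpha_0(\lambda)+\varepsilon\lambda X,
$$

with intercepts that preserve the marginal risks.

Let $\Delta(\ell)$ be the absolute difference in risk between the two levels of $X$ when the absolute log odds ratio is $\ell$. It increases from 0 to 1. The proportions of outcome variance explained by $X$ are $\Delta(\lambda)^2$ under treatment and $\Delta(\varepsilon\lambda)^2$ under control. The relative precision-gain potential is $\{2\Delta(\lambda)-\Delta(\varepsilon\lambda)\}^2/10$ (Appendix A.2). Table 1 shows three points on the path.

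**Table 1.** Three points on one calibration path, in the limit $\varepsilon\to0$

| Multiplier | Variance explained, treatment | Variance explained, control | Precision-gain potential | Efficient / unadjusted variance |
|---|---|---|---|---|
| $0$ | 0% | 0% | 0% | 1.0 |
| $\varepsilon^{-1/2}$ | 100% | 0% | 40% | 0.6 |
| $\varepsilon^{-2}$ | 100% | 100% | 10% | 0.9 |

Between the last two rows, prediction of the control outcome goes from useless to perfect. Yet the efficient variance rises by 50%, and to first order so does the sample size needed for a given standard error. One might expect richer covariates or other estimands to produce larger increases. We show that under equal allocation they cannot.

## 3 Loss of Precision Gain Along a Calibration Path

### 3.1 Calibration Framework

Let $\pi\in(0,1)$ be the probability of assignment to treatment under simple randomization. Let $\mu_0,\mu_1\in(0,1)$ be the marginal risks, and put $v_a=\mu_a(1-\mu_a)$. The estimand is a differentiable function $f(\mu_1,\mu_0)$ with gradient $(f_1,f_0)\ne(0,0)$.

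Let $F$ be a continuous, strictly increasing map of $\mathbb R$ onto $(0,1)$. Let $\eta_0,\eta_1$ be real-valued functions of the covariates $X$, called *scores*. A *path* is the family

$$
p_{a,\lambda}=F\{\alpha_a(\lambda)+\lambda\eta_a(X)\},\qquad a\in\{0,1\},\quad\lambda\ge0,
$$

where $\alpha_a(\lambda)$ is the unique intercept with $\mathbb E p_{a,\lambda}=\mu_a$. Hammerschmied et al. consider *logistic paths*, for which $F=\operatorname{expit}$. We impose no condition on the joint distribution of the scores.

The relative marginal prognostic strength in arm $a$ is $\mathcal S_a(\lambda)=\operatorname{Var}(p_{a,\lambda})/v_a$. The unadjusted estimator has asymptotic variance $\nu_{\rm un}=f_1^2v_1/\pi+f_0^2v_0/(1-\pi)$. By Proposition 1 of Hammerschmied et al., the smallest asymptotic variance of a regular, asymptotically linear estimator in the nonparametric model is $\nu(\lambda)=\nu_{\rm un}\{1-\mathcal G(\lambda)\}$, where

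$$
\mathcal G(\lambda)=\frac1{\nu_{\rm un}}\operatorname{Var}\left(\sqrt{\frac{1-\pi}{\pi}}\,f_1p_{1,\lambda}-\sqrt{\frac{\pi}{1-\pi}}\,f_0p_{0,\lambda}\right)\tag{1}
$$

is the relative precision-gain potential. Equivalently,

$$
\nu(\lambda)=\operatorname{Var}(f_1p_{1,\lambda}+f_0p_{0,\lambda})+\frac{f_1^2}{\pi}\mathbb E\{p_{1,\lambda}(1-p_{1,\lambda})\}+\frac{f_0^2}{1-\pi}\mathbb E\{p_{0,\lambda}(1-p_{0,\lambda})\}.\tag{2}
$$

Under a fixed data-generating mechanism, observing more covariates cannot lower (1), by Jensen's inequality. Raising $\lambda$ changes the mechanism itself, so that argument does not apply.

### 3.2 The Sharp Bound on Variance Inflation

**Proposition 1 (Sharp Variance Inflation).** *For every path, every estimand, and all $0\le\lambda<\lambda'$,*

$$
\nu(\lambda')\le\{1+\max(\pi,1-\pi)\}\,\nu(\lambda).
$$

*For every $\pi$, no smaller constant is valid. It is approached by logistic paths with one binary covariate, for the risk ratio at suitable marginal risks.*

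All proofs are given in the Appendix. The constant is $3/2$ for 1:1 allocation, $5/3$ for 2:1 and $7/4$ for 3:1. The example of Section 2 is therefore a worst case. Under equal allocation, the bound says that $\mathcal G(\lambda')\ge\{3\mathcal G(\lambda)-1\}/2$.

When only one risk function changes, the bound follows by completing a square. The difficulty is that both may change for the same patients, with the two changes reinforcing each other. The proof shows that the offsetting changes needed to preserve the marginal risks always compensate for this. That step uses the fact that risks lie in $[0,1]$.

### 3.3 How Much of a Gain Must Be Retained?

Proposition 1 is most informative when the gain is large. A second bound also covers moderate gains.

**Proposition 2 (Floor for the Retained Gain).** *For every path, estimand and allocation, and all $0\le\lambda<\lambda'$,*

$$
\mathcal G(\lambda')\ge\big\{2\sqrt{\mathcal G(\lambda)}-1\big\}_+^2,
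$$

*where $x_+=\max(x,0)$. This is the best bound that does not depend on the allocation. For every $\gamma\in[0,1)$ there is an allocation under which logistic paths, with the risk difference as estimand, bring $(\mathcal G(\lambda),\mathcal G(\lambda'))$ arbitrarily close to $(\gamma,\{2\sqrt\gamma-1\}_+^2)$.*

Thus a gain of up to 25% can be lost almost entirely, while any larger gain keeps the rest of the path bounded away from zero. Maximizing $\gamma-\{2\sqrt\gamma-1\}_+^2$ gives

$$
\mathcal G(\lambda)-\mathcal G(\lambda')\le\tfrac13 .
$$

This loss is approached under 2:1 allocation, where the gain can fall from nearly $4/9$ to nearly $1/9$.

## 4 Which Precision-Gain Curves Can Occur?

The preceding results compare two points on a path. They do not limit the accumulated size of many small oscillations, to which we now turn.

### 4.1 Total Variation

**Proposition 3 (Bounded Variation).** *Suppose that $F$ and $1-F$ are log-concave, as they are for the logit, probit and complementary log-log links. For every path, estimand and allocation, and all $0\le\lambda_0<\dots<\lambda_J$,*

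$$
\sum_{j=1}^J|\mathcal G(\lambda_j)-\mathcal G(\lambda_{j-1})|\le10.
$$

*Consequently, if $\mathcal N(\gamma)$ is the number of multipliers with $\mathcal G(\lambda)=\gamma$, then $\int_0^1\mathcal N(\gamma)\,d\gamma\le10$.*

Precision gain does not index a path uniquely, but under this condition almost every target gain corresponds to finitely many multipliers. The bound does not deteriorate for rare events or high-dimensional covariates. The proof controls the total movement of each patient's risk in terms of the rank of that patient's score.

### 4.2 Attainable Shapes

For a logistic path with nondegenerate $\eta_0(X)$, the strength $\mathcal S_0$ is continuous and strictly increasing. The *precision-gain curve* $\Gamma$ is then defined by $\Gamma\{\mathcal S_0(\lambda)\}=\mathcal G(\lambda)$. This is the curve displayed by the algorithm of Hammerschmied et al.

**Proposition 4 (Construction of Precision-Gain Curves).** *Let $\pi=\mu_0=\mu_1=1/2$, and let the estimand be the risk difference, risk ratio or odds ratio. Let $K_+,K_-$ be continuous, nonnegative and nondecreasing on $[0,1]$, with $K_+(s)+K_-(s)\le s$. For every $\varepsilon>0$ there is a logistic path with bounded scores whose precision-gain curve is defined on $[0,1)$ and satisfies*

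$$
\sup_{0\le s<1}\left|\Gamma(s)-\frac{s+3K_+(s)-K_-(s)}4\right|<\varepsilon .
$$

In the construction, the control outcome becomes predictable for a growing fraction $s$ of the population. Within that fraction, the treatment outcome becomes predictable later. It agrees with the control outcome for a population fraction $K_+(s)$ and disagrees with it for a fraction $K_-(s)$.

Taking $K_+=0$ and $K_-(s)=s-4g(s)$ yields every continuous $g\ge0$ that vanishes at 0 and increases with slope at most $1/4$. For example, let $g(s)$ be one quarter of the distance from $s$ to the nearest multiple of $1/n$. The resulting paths have $n$ separate rises, each larger than $1/(16n)$. Proposition 3 allows at most $10/\varepsilon$ separate changes of size $\varepsilon$, so this order cannot be improved.

Together, the two propositions characterize the possible shapes.

**Corollary 1 (Characterization of Shapes).** *Let $g$ be continuous on a compact interval $I\subset(0,1)$. The following are equivalent.*

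1. *The function $g$ has bounded variation on $I$.*
2. *For some $c\in\mathbb R$ and $\beta>0$, the function $c+\beta g$ is a uniform limit on $I$ of precision-gain curves of logistic paths.*

*When these hold, the paths can be taken from the design of Proposition 4.*

## 5 Illustrative Application

The calibration algorithm of Hammerschmied et al. evaluates $\Gamma$ on an equidistant grid of control-arm strengths. No such grid is fine enough for all paths.

To see this, take a short interval between two adjacent grid points, with left endpoint $s_*$. Let $K_+$ rise from 0 to $s_*/4$ over its first half, and let $K_-$ rise from 0 to $3s_*/4$ over its second half. The limiting curve in Proposition 4 equals $s/4$ outside the interval and exceeds it by $3s_*/16$ at the midpoint. For $s_*$ near $0.8$, the displayed gain is almost a straight line passing through 20%, while the true gain reaches about 35%.

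In this example the treatment-arm strength increases sharply between the two grid points. The next result shows that a hidden peak always comes with such an increase.

**Proposition 5 (Interpolation Bound).** *For every path, estimand and allocation, and all $0\le\lambda<\lambda'$,*

$$
\big|\sqrt{\mathcal G(\lambda')}-\sqrt{\mathcal G(\lambda)}\big|\le\max_{a\in\{0,1\}}\sqrt{\mathcal S_a(\lambda')-\mathcal S_a(\lambda)} .
$$

It therefore suffices to refine the grid until *both* strengths change by at most $\varepsilon^2$ between neighboring points. The display then determines $\sqrt{\mathcal G}$ to within $\varepsilon$ throughout the range that it covers.

## 6 Discussion

Prognostic strength increases along a calibration path, and precision gain does so up to a sharp constant: the efficient variance can rise by a factor approaching $1+\max(\pi,1-\pi)$, and by no more. For logistic paths, the gain has uniformly bounded variation. Up to shift and scale, it obeys no further general shape restriction on compact interior ranges of prognostic strength.

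Some limitations remain. First, the constant in Proposition 1 is sharp for each allocation when the estimand and marginal risks may vary. A particular design may admit a smaller one. For the risk difference under equal allocation, our results place the best constant between $4/3$ and $3/2$ without determining it. We also do not claim that the constant 10 is optimal.

Second, the constructions use coefficients of very different magnitudes. They show what a general-purpose calibration procedure must allow for, and need not resemble a typical trial.

Finally, all results concern the first-order efficiency bound. The finite-sample variance of a particular estimator may behave differently.

# Appendix

Throughout, $\langle Y,Z\rangle=\mathbb E(YZ)$ and $\|Y\|^2=\mathbb E Y^2$. A prime marks a quantity evaluated at the larger of two multipliers $\lambda<\lambda'$.

## A Basic Properties of Calibration Paths

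### A.1 Single Crossing

The following is a form of the classical cut criterion (Karlin and Novikoff, 1963).

**Lemma A1.** *There are $e_a\in\mathbb R$ and $c_a\in(0,1)$ such that $c_a\le p_a\le p_a'$ on $\{\eta_a\ge e_a\}$ and $p_a'\le p_a\le c_a$ on $\{\eta_a\le e_a\}$. Consequently, $\langle p_a-\mu_a,\,p_a'-p_a\rangle\ge0$.*

*Proof.* The difference between the two linear predictors is an increasing affine function of $\eta_a$. Let $e_a$ be its zero and put $c_a=F\{\alpha_a(\lambda)+\lambda e_a\}$. The inequalities follow because $F$ is increasing. They give $(p_a-c_a)(p_a'-p_a)\ge0$. Since $\mathbb E(p_a'-p_a)=0$, we may replace $c_a$ by $\mu_a$ after taking expectations. ∎

Put $\omega=f_1^2v_1/(\pi\nu_{\rm un})$, $w_1=\sqrt{(1-\pi)\omega}$ and $w_0=\sqrt{\pi(1-\omega)}$. By the Cauchy–Schwarz inequality, $w_1+w_0\le1$. With $U_a=\pm(p_{a,\lambda}-\mu_a)/\sqrt{v_a}$, for signs that do not depend on $\lambda$, equation (1) becomes

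$$
\mathcal G=\|w_1U_1+w_0U_0\|^2,\qquad\|U_a\|^2=\mathcal S_a\le1.\tag{3}
$$

Lemma A1 gives $\langle U_a,U_a'-U_a\rangle\ge0$. Expanding the squares yields

$$
\|2U_a-U_a'\|^2\le\mathcal S_a',\qquad\|U_a'-U_a\|^2\le\mathcal S_a'-\mathcal S_a.\tag{4}
$$

In particular, $\mathcal S_a$ is nondecreasing, and strictly increasing if $\eta_a(X)$ is nondegenerate.

The map $(\alpha,\lambda)\mapsto\mathbb EF(\alpha+\lambda\eta_a)$ is continuous, and strictly increasing in $\alpha$. Hence $\alpha_a(\lambda)$ is continuous. By dominated convergence, so are $\mathcal S_a$ and $\mathcal G$.

### A.2 Paths With One Binary Covariate

Let $X\sim\operatorname{Bernoulli}(\mu_0)$, $\mu_1=1-\mu_0$ and $v=\mu_0\mu_1$. Take the logistic path with $\eta_0=r_0X$ and $\eta_1=-r_1X$, where $r_0,r_1>0$. Then

$$
p_{0,\lambda}=\mu_0+\Delta(r_0\lambda)(X-\mu_0),\qquad p_{1,\lambda}=\mu_1-\Delta(r_1\lambda)(X-\mu_0).
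$$

Computing the odds ratio between the two levels of $X$ shows that $\Delta=\Delta(\ell)\in[0,1)$ solves $e^\ell=1+\Delta/\{v(1-\Delta)^2\}$. Thus $\Delta$ increases continuously from 0 to 1. If $f_1f_0<0$, then

$$
\mathcal G(\lambda)=\{w_1\Delta(r_1\lambda)-w_0\Delta(r_0\lambda)\}^2.\tag{5}
$$

In Section 2, $w_1=2/\sqrt{10}$ and $w_0=1/\sqrt{10}$.

We say that *arm $a$ moves first* if $r_a=1$, $r_{1-a}=\varepsilon$, $\lambda=\varepsilon^{-1/2}$ and $\lambda'=\varepsilon^{-2}$, with $\varepsilon\to0$. At $\lambda$, the value of $\Delta$ then tends to 1 in arm $a$ and to 0 in the other arm. At $\lambda'$, it tends to 1 in both.

## B Loss of Precision Gain

### B.1 Proof of Proposition 1 (Sharp Variance Inflation)

Exchanging the arms if necessary, assume $\pi\ge1/2$. Put

$$
k=1/\pi\in(1,2],\qquad\rho=\pi/(1-\pi)=1/(k-1)\ge1,
$$

so that $1/(1-\pi)=k\rho=1+\rho$. Let $b_a=|f_a|$. In any arm with $f_a<0$, replace $p_a,p_a',c_a,\mu_a$ by their complements to 1.

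For a pair $p=(p_1,p_0)$ of $[0,1]$-valued random variables with means $\mu_1,\mu_0$, write $W_a=\mathbb E\{p_a(1-p_a)\}$ and

$$
\begin{aligned}
N(p)&=\operatorname{Var}(b_1p_1+b_0p_0)+kb_1^2W_1+k\rho\, b_0^2W_0\\
&=\nu_{\rm un}-\operatorname{Var}\big(b_1p_1/\sqrt\rho-\sqrt\rho\,b_0p_0\big).
\end{aligned}
$$

By (2), we must show that $N(p')\le(1+\pi)N(p)$. The second expression shows that replacing a pair by a conditional expectation cannot decrease $N$.

**Step 1: Reduction.** By Lemma A1, $p_a=c_a+\vartheta_a(p_a'-c_a)$ for some $\vartheta_a=\vartheta_a(X)\in[0,1]$. On an enlarged probability space, let $B_a$ be $\operatorname{Bernoulli}(\vartheta_a)$ given $X$, and replace $p_a$ by $c_a+B_a(p_a'-c_a)$. The old pair is the conditional expectation of the new one given $X$, so $N(p)$ does not increase.

Let $E_a=\{B_a=0\}$ and $M=E_1\cap E_0$. If $\mathbb P(M)>0$, replace each $p_a'$ on $M$ by its average over $M$. This does not decrease $N(p')$.

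It therefore suffices to treat the following situation, in which $D_a=p_a'-p_a$:

- $p_a=c_a$ on $E_a$;
- $D_a=0$ outside $E_a$, and $\mathbb ED_a=0$;
- $D_1$ and $D_0$ are constant on $M$.

Here $\langle p_a,D_a\rangle=0$, and hence $W_a=W_a'+\|D_a\|^2$.

**Step 2: An identity.** Let

$$
\tau=b_1(p_1-\mu_1)+b_0(p_0-\mu_0),\quad D=b_1D_1+b_0D_0,\quad R=\tau-kD,\quad z=\langle D_1,D_0\rangle .
$$

We have

$$
(1+\pi)\|\tau\|^2-\|\tau+D\|^2=\pi\|R\|^2-(k+1)\|D\|^2
$$

and $k\{(1+\pi)W_a-W_a'\}=W_a'+(k+1)\|D_a\|^2$. It follows that

$$
\begin{aligned}
(1+\pi)N(p)-N(p')={}&\pi\|R\|^2+b_1^2W_1'+\rho b_0^2W_0'\\
&+(k+1)(\rho-1)b_0^2\|D_0\|^2-2(k+1)b_1b_0z .
\end{aligned}\tag{6}
$$

If $b_1b_0z\le0$, we are done. Otherwise $b_1,b_0>0$, $n=\mathbb P(M)>0$, and the values $x$ of $D_1$ and $y$ of $D_0$ on $M$ have the same sign. Taking complements in both arms leaves $N$ unchanged, so we may assume $x,y>0$. Then

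$$
z=nxy,\qquad c_1\le1-x,\qquad c_0\le1-y .
$$

**Step 3: The offsetting changes.** Write $D_a^-=\max(-D_a,0)$. Since $\mathbb ED_1=0$, we have $\mathbb ED_1^-\ge nx$, so $\chi_1=nx/\mathbb ED_1^-$ lies in $(0,1]$. Define $h_1$ and $d_1$ by

$$
h_1=x\mathbf 1_M-\chi_1D_1^-,\qquad nd_1=\langle h_1,D_1\rangle=nx^2+\chi_1\|D_1^-\|^2 .
$$

Define $h_0$ and $d_0$ in the same way from $y$ and $D_0$. The following facts, and their counterparts with the arms exchanged, hold.

(a) $x^2\le d_1\le x$, because $D_1^-\le c_1\le1-x$. Also $\|h_1\|^2\le nd_1\le\|D_1\|^2$, because $\chi_1\le1$.

(b) $\langle h_1,h_0\rangle=\langle h_1,D_0\rangle=nxy$. Indeed, $h_1$ vanishes outside $E_1$, while $h_0$ and $D_0$ vanish outside $E_0$.

(c) $\langle h_1,\tau\rangle\le nb_0x(1-y)$. Indeed, $\mathbb Eh_1=0$ and $p_1$ is constant on $E_1$, so $\langle h_1,\tau\rangle=b_0\langle h_1,p_0\rangle\le nb_0xc_0$.

(d) $W_1'\ge n(x-d_1)$. Indeed, $p_1'(1-p_1')$ is at least $x(1-c_1-x)$ on $M$, and at least $\chi_1(c_1-D_1^-)D_1^-$ on $\{D_1<0\}$. Taking expectations gives the claim.

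By (b) and (c),

$$
-\langle R,h_1\rangle\ge n\{kb_1d_1+(k+1)b_0xy-b_0x\},
$$

and likewise for $h_0$. For $s,t\in[0,1]$, put $h=(1-s)b_1h_1+(1-t)b_0h_0$. Since $k\pi=1$,

$$
\pi\|R\|^2\ge-2\langle R,h\rangle-k\|h\|^2 .
$$

Substitute this into (6) and use (a), (b) and (d). Collecting terms shows that (6) is at least $nH_k(b_1,b_0)$, where

$$
\begin{aligned}
H_k(b_1,b_0)={}&x\{b_1^2-2b_1b_0(1-s)\}+y\{\rho b_0^2-2b_1b_0(1-t)\}\\
&+b_1^2d_1(k-1-ks^2)+b_0^2d_0(\rho-kt^2)\\
&+2b_1b_0xy(1-s-t-kst).
\end{aligned}
$$

It remains to find $s,t\in[0,1]$ for which this is nonnegative.

**Step 4: Reduction to equal allocation.** Let $H_2$ denote the same expression with $k=2$ and $\rho=1$. For the same $x,y,d_1,d_0,s,t$,

$$
\begin{aligned}
H_k(b_1,b_0)-\tfrac k2H_2\big(b_1,\tfrac2kb_0\big)={}&\big(1-\tfrac k2\big)b_1^2(x-d_1)+\big(\rho-\tfrac2k\big)b_0^2(y+d_0)\\
&+\big(\tfrac4k-k\big)b_0^2t^2d_0+2(2-k)b_1b_0\,xy\,st .
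\end{aligned}
$$

Every term on the right is nonnegative because $1<k\le2$. It thus suffices to treat $H_2$ for all positive arguments.

The function $H_2$ is homogeneous in its arguments. Both it and the constraints $x^2\le d_1\le x$, $y^2\le d_0\le y$ are symmetric in the arms. We may therefore take the arguments to be $(1,b)$ with $b\ge1$:

$$
\begin{aligned}
H_2={}&x\{1-2b(1-s)\}+by\{b-2(1-t)\}\\
&+d_1(1-2s^2)+b^2d_0(1-2t^2)+2bxy(1-s-t-2st).
\end{aligned}
$$

**Step 5: Choice of $s$ and $t$.**

*Case 1: $b\ge2$.* Take $s=1$ and $t=0$. Then $H_2=(x-d_1)+by(b-2)+b^2d_0\ge0$.

*Case 2: $b=1+u$ with $0\le u\le2/3$.* Take $s=1-1/(2b)$ and $t=1-b/2$. Then $H_2=C_1d_1+C_0d_0-Cxy$, where

$$
C_1=\frac{1-2u^2}{2b^2}>0,\qquad C_0=\frac{b^2(1+2u-u^2)}2>0,\qquad C=1+u-3u^2 .
$$

On this range, $4C_1C_0-C^2=u^2(2+2u-7u^2)\ge0$. Hence $H_2\ge C_1x^2+C_0y^2-Cxy\ge0$.

*Case 3: $5/3<b<2$ and $x\le1/4$.* Take $s=1$ and $t=1/\sqrt2$. Then

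$$
H_2=(x-d_1)+by\big(b-2+\sqrt2-3\sqrt2\,x\big)\ge by\Big(\frac{\sqrt2}4-\frac13\Big)>0 .
$$

*Case 4: $5/3<b<2$ and $x>1/4$.* Put $e=2-b\in(0,1/3)$, and take $s=1-2e/3$ and $t=0$. Then $s>7/9$, so $1-2s^2<0$. Using $d_1\le x$ and $d_0\ge y^2$, and then $x>1/4$,

$$
H_2\ge x\Big(\frac{4e^2}9+\frac{4e\,by}3\Big)-e\,by+b^2y^2\ge\Big(by-\frac e3\Big)^2\ge0 .
$$

This proves the inequality.

**Sharpness.** Use the paths of Appendix A.2 with the risk ratio, for which $|f_0|/|f_1|=\mu_1/\mu_0$.

If $\pi\ge1/2$, choose $\mu_1/\mu_0=1/\pi$ and let arm 0 move first. By (2),

$$
\frac{\nu(\lambda')}{\nu(\lambda)}\longrightarrow\frac{(|f_1|+|f_0|)^2}{f_0^2+f_1^2/\pi}=1+\pi .
$$

If $\pi\le1/2$, choose $\mu_1/\mu_0=1-\pi$ and let arm 1 move first. The limit is then $(|f_1|+|f_0|)^2/\{f_1^2+f_0^2/(1-\pi)\}=2-\pi$. ∎

### B.2 Proof of Proposition 2 (Floor for the Retained Gain)

Let $Z=w_1U_1+w_0U_0$. By (4), $\|2Z-Z'\|\le w_1+w_0\le1$. Hence $\|Z'\|\ge2\|Z\|-1$, which is the claim by (3).

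For sharpness, use Appendix A.2 with $\mu_0=1/2$ and the risk difference, so that $w_1=1-\pi$ and $w_0=\pi$. If $\gamma\ge1/4$, take $\pi=\sqrt\gamma$ and let arm 0 move first. By (5), the two gains tend to $\pi^2$ and $(2\pi-1)^2$. If $\gamma<1/4$, take $\pi=1/2$ with the same scores and the same $\lambda'$, and fix $\lambda$ by $\Delta(\lambda)=2\sqrt\gamma$. The two gains then tend to $\gamma$ and 0. ∎

## C Precision-Gain Curves

### C.1 Proof of Proposition 3 (Bounded Variation)

We may assume $\lambda_0=0$. Fix an arm, drop its index, and write $p_j$ for the risk at $\lambda_j$. Define

$$
V=\sum_{j=1}^J|p_j-p_{j-1}|,\qquad m=\max_{0\le j\le J}|p_j-\mu| .
$$

We first show that

$$
\|V\|\le6.2\sqrt v,\qquad\|m\|\le\sqrt{2v}.\tag{7}
$$

These norms depend only on the law of the score. We may thus take the score to be $q(r)$, where $r$ is uniform on $(0,1)$ and $q$ is nonincreasing. Each $p_j$ is then a nonincreasing function of $r$ with integral $\mu$.

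**Movement of an individual risk.** Fix $r>\mu$ and let

$$
Q_j=\int_0^r\{1-p_j(u)\}\,du .
$$

Then $Q_0=r(1-\mu)$ and $Q_j\ge r-\mu$. By Lemma A1, $p_j-p_{j-1}$ is nonnegative on an initial interval and nonpositive after it. Its integral over $(0,1)$ is zero, so $Q_j\le Q_{j-1}$ for every $j$.

Suppose that $p_j(r)>p_{j-1}(r)$. For $u\le r$, the linear predictor at $u$ starts at least as high as the one at $r$, and increases by at least as much in step $j$. Since $\log(1-F)$ is concave and decreasing,

$$
\frac{1-p_j(u)}{1-p_{j-1}(u)}\le\frac{1-p_j(r)}{1-p_{j-1}(r)},\qquad u\le r .
$$

The right side therefore also bounds $Q_j/Q_{j-1}$, and

$$
p_j(r)-p_{j-1}(r)\le\log\frac{1-p_{j-1}(r)}{1-p_j(r)}\le\log\frac{Q_{j-1}}{Q_j}.
$$

Because $Q_j$ is nonincreasing, the upward steps at $r$ sum to at most

$$
L(r)=\log\frac{r(1-\mu)}{r-\mu},\qquad r>\mu .
$$

For $r<\mu$, apply the same argument to the complementary risks, using log-concavity of $F$. The downward steps at $r$ then sum to at most $L(r)=\log\{(1-r)\mu/(\mu-r)\}$. In both cases,

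$$
V(r)\le|p_J(r)-\mu|+2L(r).
$$

Substitute $u=(r-\mu)/\{r(1-\mu)\}$, for which $dr=v\{1-(1-\mu)u\}^{-2}du$. This gives

$$
\int_\mu^1L(r)^2\,dr\le v\int_0^1\frac{\log^2u}{(1-u)^2}\,du=v\sum_{i\ge1}\frac2{i^2}<3.3\,v .
$$

The same bound holds on $(0,\mu)$. Hence $\|V\|\le(1+2\sqrt{6.6})\sqrt v<6.2\sqrt v$.

**The maximal deviation.** Monotonicity in $r$ gives the Hardy–Littlewood bound $p_j(r)\le\mu/r$. Thus $\max_j(p_j-\mu)_+$ is at most $1-\mu$ for $r\le\mu$, and at most $v/r$ for $r>\mu$. Its squared norm is at most

$$
\mu(1-\mu)^2+v^2(1/\mu-1)\le2v(1-\mu).
$$

By symmetry, the squared norm of $\max_j(\mu-p_j)_+$ is at most $2v\mu$. Adding the two bounds completes the proof of (7).

**Variation of the gain.** Restore the arm indices, and let $U_{a,j}$ be $U_a$ at $\lambda_j$. The Cauchy–Schwarz inequality and (7) give

$$
\sum_{j=1}^J\big|\langle U_{1,j},U_{0,j}\rangle-\langle U_{1,j-1},U_{0,j-1}\rangle\big|\le\frac{\mathbb E(V_1m_0+V_0m_1)}{\sqrt{v_1v_0}}\le2\cdot6.2\sqrt2<18 .
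$$

By (3), $\mathcal G=w_1^2\mathcal S_1+w_0^2\mathcal S_0+2w_1w_0\langle U_1,U_0\rangle$. Each $\mathcal S_a$ is nondecreasing with values in $[0,1]$. The variation of $\mathcal G$ is therefore at most

$$
w_1^2+w_0^2+36w_1w_0=(w_1+w_0)^2+34w_1w_0\le1+\tfrac{34}4<10 .
$$

Finally, Banach's (1925) theorem states that the total variation of a continuous function on a compact interval equals the integral over $\gamma$ of the number of points at which it takes the value $\gamma$. Apply it on $[0,\Lambda]$ and let $\Lambda\to\infty$. ∎

### C.2 Proof of Proposition 4 (Construction of Precision-Gain Curves)

In this design $f_1=-f_0$ for all three estimands, so $\mathcal G=\operatorname{Var}(p_1+p_0)$.

Put $K=K_++K_-$. Choose random variables $\theta\in[0,1]$ and $\kappa\in\{-1,0,1\}$ with

$$
\mathbb P(\theta\le u,\ \kappa=\pm1)=K_\pm(u),\qquad0\le u\le1,
$$

and with $\theta=1$ on $\{\kappa=0\}$. On $\{\kappa\ne0\}$, let $T=K(\theta)$. On $\{\kappa=0\}$, which has probability $1-K(1)$, let $T$ be uniform on $(K(1),1)$. Since $K$ is continuous, $T$ is uniform on $(0,1)$. Since $K(u)\le u$, we have $T\le\theta$.

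Let $\xi$ be an independent symmetric sign, and let $X=(T,\theta,\kappa,\xi)$. For $B>1$, define

$$
\eta_0=\xi B^{-T},\qquad\eta_1=\kappa\xi B^{-\theta}.
$$

Both scores are bounded and symmetric, so both intercepts vanish for every $\lambda$. With $\lambda=B^u$ and $\varphi(t)=\tanh(B^t/2)$, we obtain

$$
\mathcal S_0(B^u)=\mathbb E\{\varphi(u-T)^2\},\qquad
\mathcal G(B^u)=\tfrac14\mathbb E\big[\{\varphi(u-T)+\kappa\varphi(u-\theta)\}^2\big].
$$

In particular, $\mathcal S_0$ takes every value in $[0,1)$ as $\lambda$ ranges over $[0,\infty)$.

As $B\to\infty$, $\varphi(t)\to\mathbf 1\{t\ge0\}$ uniformly outside any neighborhood of zero. As $\delta\to0$, the probabilities $\mathbb P(|T-u|\le\delta)$ and $\mathbb P(|\theta-u|\le\delta,\ \kappa\ne0)$ tend to zero uniformly in $u$, the latter by uniform continuity of $K$. Write $\bar u=\min\{\max(u,0),1\}$. It follows that, uniformly in $u\in\mathbb R$, $\mathcal S_0(B^u)\to\bar u$ and

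$$
\mathcal G(B^u)\to\tfrac14\mathbb E\big[(\mathbf 1\{T\le u\}+\kappa\mathbf 1\{\theta\le u\})^2\big]=\frac{\bar u+3K_+(\bar u)-K_-(\bar u)}4 .
$$

The last equality uses $T\le\theta$. The right side is a uniformly continuous function of $\bar u$, so we may replace $\bar u$ by $\mathcal S_0(B^u)$ with a uniformly vanishing error. At $s=0$, both $\Gamma$ and its target vanish. ∎

### C.3 Proof of Corollary 1 (Characterization of Shapes)

Suppose that statement 2 holds. By Proposition 3, each approximating curve has variation at most 10 over any finite partition of $I$. The same is true of the limit, so $g$ has variation at most $10/\beta$.

Conversely, let $g$ have bounded variation on $I=[s_-,s_+]$. The Jordan decomposition gives $g-g(s_-)=g_+-g_-$, where $g_\pm$ are continuous and nondecreasing and vanish at $s_-$. Extend them continuously by constants outside $I$. Choose $\beta>0$ with $4\beta\{g_+(s_+)+g_-(s_+)\}\le s_-$, and put

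$$
K_+(s)=\tfrac43\beta g_+(s),\qquad K_-(s)=4\beta g_-(s)+(s-s_-)_+ .
$$

Then $K_+(s)+K_-(s)\le s$ on $[0,1]$. On $I$, the limiting curve in Proposition 4 equals $s_-/4+\beta\{g(s)-g(s_-)\}$. ∎

### C.4 Proof of Proposition 5 (Interpolation Bound)

By (3), (4) and the triangle inequality,

$$
\big|\sqrt{\mathcal G'}-\sqrt{\mathcal G}\big|\le\sum_aw_a\|U_a'-U_a\|\le\sum_aw_a\sqrt{\mathcal S_a'-\mathcal S_a}.
$$

The claim follows from $w_1+w_0\le1$. ∎
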